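\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{tikz}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Reach}{\textsc{Reach}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\seq}[1]{\langle #1 \rangle}

\begin{document}

\title{A Short Proof of the Reach-Avoid Theorem for Constant-Rate
  Multi-Mode Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  In a constant-rate multi-mode system a point moves through $\Real^n$ with a
  velocity that can be chosen at any moment from a finite list.
  Krishna, Kumar, Somenzi, Touri, and Trivedi proved that, for rational data,
  reaching a target while avoiding finitely many convex polytopes (possibly
  unbounded) is undecidable in general, and decidable when the polytopes are
  closed.
  We give a short proof of both statements.
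  For undecidability we draw the control graph of a counter machine in general
  position and let the safety set follow the drawing.
  The argument needs no case analysis, and it applies already to five
  variables and open obstacles.
  For decidability we replace cell decomposition by De~Morgan's laws.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
A vehicle with a limited stock of motion primitives cannot follow every
collision-free path, so a planner has to consider the primitives and the
obstacles together.
Constant-rate multi-mode systems~\cite{ATW12}, in which each primitive is a
fixed velocity, are a basic model for this task.
Krishna et al.~\cite{KKSTT17} showed that their reachability problem among
finitely many rational convex polytopes is undecidable, and that it becomes
decidable when these obstacles are closed.
We give a simpler proof of this theorem.

The larger saving is in the negative half.
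The reduction in~\cite{KKSTT17} stores the control state of a two-counter
machine in quadratically many variables, subject to seven families of
constraints.
Five lemmas then go through the ways in which a schedule might pick a wrong
mode or a wrong delay.
We also start from two-counter machines, but we store the control state as a
point on a straight-line drawing of the control graph in $\Real^3$.
No two edges of the drawing are parallel, which excludes wrong modes.
Edges meet only at vertices, which excludes wrong delays.
All instructions are handled by one formula, and five variables suffice for
every machine.

In the positive half we keep the plan of~\cite{KKSTT17}: cover the safety set
by open convex cells, observe that no cell is needed twice, and solve linear
constraints.
There the cells come from a vertical decomposition whose lower-dimensional
pieces are then thickened, and two lemmas sort finite subcovers by entry time.
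Here the cells are read off from the input, by choosing one violated
inequality for each obstacle, and the sorting is replaced by taking a shortest
chain.
We also prove the part of the convex case that we need, by the zigzag argument
of Alur, Trivedi, and Wojtczak~\cite{ATW12}.
Beyond elementary geometry and compactness, the whole proof uses two facts:
halting is undecidable for two-counter machines~\cite{Min67}, and feasibility
is decidable for finite systems of rational linear inequalities~\cite{Sch86}.

The closest later work is by Blondin, Offtermatt, and
Sansfa\c{c}on-Buchanan~\cite{BOS23}.
In a study of temporal logic for multi-mode systems they strengthen the
negative half to bounded safe zones, passing through Petri nets with inhibitor
arcs.
Boundedness is not part of the theorem of~\cite{KKSTT17}, and our construction
does not provide it.
Our detailed comparison is with~\cite{KKSTT17}, the only proof of both halves
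known to us.
Several of our ingredients have been used elsewhere.
Asarin, Maler, and Pnueli~\cite{AM94,AMP95} realize transition systems in
three-dimensional space by piecewise-constant derivative systems.
In that model the position dictates the velocity by definition, whereas we
have to obtain this effect from obstacles.
Hopcroft and Pansiot~\cite{HP79} trade the control states of a discrete vector
addition system for three extra coordinates.
Drawing a graph on the moment curve is classical (see~\cite{CELR97}), and
choosing one violated inequality per obstacle is standard in mixed-integer
path planning~\cite{SMFH01}.

\section{Motivating Example}
\label{sec:motivation}
Both halves of the proof can be seen in a system with three variables and
three modes $m_1$, $m_2$, $m_3$, whose rates are $(1,0,1)$, $(-1,1,0)$, and
$(0,-1,0)$.
Let $T$ be the boundary of the plane triangle with corners $(0,0)$, $(1,0)$,
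and $(0,1)$, and let the system start at the origin.

Suppose first that the safety set is $T \times \Real$, as in
Figure~\ref{fig:triangle}(a).
Along each side of the triangle only one mode is safe, so the system can
change mode only at a corner.
Each lap adds $1$ to the third variable.
Thus $(0,0,z)$ is reachable exactly when $z$ is a natural number, and the
third variable behaves as a counter.
In Section~\ref{sec:undec} we replace the triangle by the control graph of a
program.

Now enlarge the safety set to an open set, as in
Figure~\ref{fig:triangle}(b).
The three rates add up to $(0,0,1)$, so by making very small laps the system
can climb along the vertical axis to any real height $z \geq 0$.
The trip around the triangle has become unnecessary.
In Section~\ref{sec:decidability} we use such shortcuts to bound the search
for a schedule.

\begin{figure}[t]
  \centering
  \begin{tikzpicture}[scale=2.4,>=latex]
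    \draw[->,thick] (0,0) -- node[below]{$m_1$} (1,0);
    \draw[->,thick] (1,0) -- node[above right]{$m_2$} (0,1);
    \draw[->,thick] (0,1) -- node[left]{$m_3$} (0,0);
    \node at (1,0.95) {(a)};
    \begin{scope}[xshift=2cm]
      \draw[black!20,line width=18pt,line join=round]
        (0,0) -- (1,0) -- (0,1) -- cycle;
      \draw[thick] (0,0) -- (0.12,0) -- (0,0.12) -- cycle;
      \node at (1,0.95) {(b)};
    \end{scope}
  \end{tikzpicture}
  \caption{The example seen from above. (a) A thin safety set forces full
    laps. (b) An open safety set leaves room for small ones.}
  \label{fig:triangle}
\end{figure}

\section{Problem Formulation}
\label{sec:problem}
\noindent{\bf Points and Polytopes.}
We write $x(i)$ for the $i$-th coordinate of $x \in \Real^n$ and $[x,y]$ for
the segment from $x$ to $y$.
A \emph{polytope} is the solution set, possibly unbounded, of finitely many
strict or weak linear inequalities with rational coefficients.
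It is \emph{open} if all the inequalities are strict, and \emph{closed} if all
are weak.\footnote{A topologically closed polytope that is presented with some
  strict inequalities is easily put in this form. If it is empty, discard it.
  Otherwise, weakening the inequalities gives its closure, which is the same
  set.}

\smallskip
\noindent{\bf Complements.}
Let $P_i = \set{x : a_{ij} \cdot x \leq b_{ij} \text{ for all } j \in J_i}$,
for $1 \leq i \leq r$, be closed polytopes.
A point lies in none of them exactly when it violates an inequality of each.
Hence
\begin{equation}
  \label{eq:demorgan}
  \Real^n \setminus \bigcup_{i=1}^{r} P_i \;=
  \bigcup_{j_1 \in J_1, \ldots, j_r \in J_r}
  \set{x : a_{i j_i} \cdot x > b_{i j_i} \text{ for } 1 \leq i \leq r},
\end{equation}
an explicit finite union of open polytopes.

\begin{definition}
  A constant-rate multi-mode system (MMS) $\Hh = (M, n, R)$ consists of a
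  finite nonempty set $M$ of \emph{modes}, a number $n$ of variables, and a
  \emph{rate} $R(m) \in \mathbb{Q}^n$ for every $m \in M$.
\end{definition}

A \emph{schedule} is a finite sequence of timed actions $(m_i, t_i)$, with
$m_i \in M$ and real delays $t_i \geq 0$.
From a point $x_0$ it produces the \emph{run}
$\seq{x_0, (m_1,t_1), x_1, \ldots, (m_k,t_k), x_k}$, where
$x_i = x_{i-1} + t_i R(m_i)$.
A finite set $\Oo$ of polytopes, the \emph{obstacles}, determines the
\emph{safety set} $S = \Real^n \setminus \bigcup \Oo$.
The run is \emph{safe} if $x_0$ and all the segments $[x_{i-1}, x_i]$ lie
in~$S$.

\begin{definition}[Reachability]
  The problem $\Reach$ takes an MMS $\Hh$, a finite set $\Oo$ of obstacles,
  and points $x_s, x_t \in \mathbb{Q}^n$, and asks whether some safe run leads
  from $x_s$ to $x_t$.
\end{definition}

We prove the main theorem of~\cite{KKSTT17} (Theorem~2 there) in the following
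form, which adds a bound on the dimension.

\begin{theorem}
  \label{thm:main}
  The problem $\Reach$ is undecidable, even when $n = 5$ and all obstacles are
  open polytopes.
  It is decidable, with $n$ part of the input, when all obstacles are closed
  polytopes.
\end{theorem}

\section{Decidability}
\label{sec:decidability}
We begin with the second statement of Theorem~\ref{thm:main}.

\begin{theorem}
  \label{thm:dec}
  The problem $\Reach$ is decidable when all obstacles are closed polytopes.
\end{theorem}

We may assume that $x_s \in S$, since otherwise the answer is no.
By~\eqref{eq:demorgan}, the set $S$ is a union of open polytopes
$C_1, \ldots, C_N$, which we call \emph{cells}.

\begin{definition}[Hop]
  A \emph{hop} in a cell $C$ is a pair $(x,y)$ of points of $C$ such that
  $y - x = \sum_{m \in M} t_m R(m)$ for some $t_m \geq 0$.
  A \emph{chain} of length $k \geq 0$ is a sequence
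  $x_s = y_0, y_1, \ldots, y_k = x_t$ in which every $(y_{i-1}, y_i)$ is a hop
  in some cell.
\end{definition}

\begin{lemma}
  \label{lem:chain}
  A safe run from $x_s$ to $x_t$ exists if and only if there is a chain of
  length at most $N$.
\end{lemma}
\begin{proof}
  ($\Rightarrow$)
  Each segment of a safe run is compact and covered by the open cells.
  By the Lebesgue number lemma it can be cut into finitely many subsegments,
  each inside one cell.
  Their endpoints form a chain.
  Now take a shortest chain.
  If two of its hops $(y_{i-1}, y_i)$ and $(y_{j-1}, y_j)$, with $i < j$, were
  in the same cell, then $(y_{i-1}, y_j)$ would be a hop in that cell: add up
  the coefficients $t_m$ of hops $i, \ldots, j$.
  This would give a shorter chain.
  So the length is at most $N$.

  ($\Leftarrow$)
  It suffices to realize one hop $(x,y)$ in a cell $C$.
  As $C$ is convex and open, it contains $[x,y]$ and, for some
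  $\varepsilon > 0$, all points within distance $\varepsilon$ of $[x,y]$.
  Fix an integer $l > \sum_m t_m \|R(m)\| / \varepsilon$, and let a
  \emph{round} use each mode $m$ in turn for time $t_m / l$.
  A round moves the system by $(y-x)/l$, so $l$ rounds lead from $x$ to $y$.
  Each of them starts on $[x,y]$ and travels a distance less than
  $\varepsilon$, so it stays in $C$.
  \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:dec}]
  Try every sequence of at most $N$ cells.
  A chain whose hops lie in these cells, in this order, is a solution of a
  finite system of strict and weak rational linear inequalities.
  The unknowns are the points $y_i$ and the coefficients of the hops.
  Fourier--Motzkin elimination decides whether such a system has a real
  solution, and Lemma~\ref{lem:chain} then gives the answer.
  \qed
\end{proof}

\section{Undecidability}
\label{sec:undec}
It remains to prove the first statement of Theorem~\ref{thm:main}.

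\begin{theorem}
  \label{thm:undec}
  The problem $\Reach$ is undecidable for systems with five variables whose
  obstacles are open polytopes.
\end{theorem}
\begin{proof}
  We reduce from the halting problem for two-counter machines started with
  both counters zero, which is undecidable~\cite{Min67}.

  \smallskip
  \noindent\textbf{Machines}.
  We present a machine $\Aa$ by finitely many \emph{locations}, named by
  integers, and finitely many \emph{transitions} $(p, G, d, q)$.
  Here $p$ and $q$ are locations, $G \subseteq \Real^2$ is a closed polytope,
  and $d \in \mathbb{Z}^2$.
  The transition allows a \emph{step} from the configuration $(p, c)$ to
  $(q, c+d)$ whenever $c \in G$.
  With $e_1, e_2$ the unit vectors, an increment of counter $i$ is the
  transition $(p, \Real^2, e_i, q)$.
  The instruction ``if counter $i$ is zero go to $q$, else decrement it and go
  to $q'$'' is the pair
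  \[
    (p, \set{c : c(i) = 0}, 0, q), \qquad
    (p, \set{c : c(i) \geq 1}, -e_i, q').
  \]
  We append two loops that empty the counters before the machine stops.
  Then $\Aa$ halts if and only if steps lead from $(\ell_0, 0)$ to
  $(\ell_{halt}, 0)$, where $\ell_0 \neq \ell_{halt}$ are the initial and
  final locations.
  We also replace every transition by a path of three through two fresh
  locations, the two added transitions having $G = \Real^2$ and $d = 0$.
  Now every transition joins two different locations, and no two transitions
  join the same unordered pair.

  \smallskip
  \noindent\textbf{Drawing}.
  Draw the location $p$ as the \emph{vertex} $v_p = (p, p^2, p^3)$, and the
  transition $(p, G, d, q)$ as the \emph{edge} $[v_p, v_q]$.
  Any four or fewer distinct vertices are affinely independent, by the
  Vandermonde determinant.
  Therefore:
  \begin{enumerate}
  \item[(a)] no two edges are parallel;
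  \item[(b)] two edges can meet only at a vertex, and the only vertices on an
    edge are its endpoints.
  \end{enumerate}

  \noindent\textbf{Modes and Obstacles}.
  We identify the configuration $(p,c)$ with the point
  $(v_p, c) \in \Real^5$, and we put $x_s = (v_{\ell_0}, 0)$ and
  $x_t = (v_{\ell_{halt}}, 0)$.
  The modes are the transitions.
  The rate and the \emph{corridor} of $m = (p, G, d, q)$ are
  \[
    R(m) = (v_q - v_p,\, d), \qquad
    P_m = \set{(v_p, c) + \lambda R(m) : c \in G,\ 0 \leq \lambda \leq 1}.
  \]
  The corridor is a closed polytope: with $\lambda = (x(1) - p)/(q - p)$, it
  is given by the linear conditions $0 \leq \lambda \leq 1$ and
  $x - \lambda R(m) \in \set{v_p} \times G$.
  So~\eqref{eq:demorgan} computes finitely many open obstacles whose safety
  set is $S = \bigcup_m P_m$.

  \smallskip
  \noindent\textbf{Simulation}.
  A step of $\Aa$ along $m$ is carried out by the timed action $(m, 1)$, which
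  stays in $P_m$.
  Hence, if $\Aa$ halts, there is a safe run from $x_s$ to $x_t$.

  Conversely, let $\seq{x_0, (m_1,t_1), x_1, \ldots, (m_k,t_k), x_k}$ be a
  safe run from $x_s$ to $x_t$.
  After deleting zero delays and merging consecutive actions with the same
  mode, we have $t_i > 0$ and $m_i \neq m_{i+1}$ throughout.
  Let $\pi$ be the projection onto the first three coordinates.
  It maps each corridor $P_m$ into the edge of $m$.

  \emph{Each action stays in its own corridor.}
  The map $\pi$ sends $[x_{i-1}, x_i]$ injectively onto a segment parallel to
  the edge of $m_i$.
  By~(a), that segment meets every other edge at most once.
  So only finitely many points of $[x_{i-1}, x_i]$ lie in corridors other than
  $P_{m_i}$.
  The remaining points lie in $P_{m_i}$ because the run is safe, and they are
  dense in $[x_{i-1}, x_i]$.
  As $P_{m_i}$ is closed, $[x_{i-1}, x_i] \subseteq P_{m_i}$.

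  \emph{Each action is a step of $\Aa$.}
  For $0 < i < k$ the point $\pi(x_i)$ lies on the edges of both $m_i$ and
  $m_{i+1}$, so it is a vertex by~(b).
  The points $\pi(x_0)$ and $\pi(x_k)$ are vertices too.
  Thus, for $m_i = (p, G, d, q)$, the projection of the $i$-th action runs
  from a vertex to a vertex within $[v_p, v_q]$, at velocity $v_q - v_p$ and
  for a positive time.
  By~(b), it starts at $v_p$ and $t_i = 1$.
  The points of $P_{m_i}$ that project to $v_p$ are those with $\lambda = 0$.
  Hence $x_{i-1} = (v_p, c)$ with $c \in G$, and $x_i = (v_q, c + d)$.

  The run is therefore a sequence of steps from $(\ell_0, 0)$ to
  $(\ell_{halt}, 0)$, and $\Aa$ halts.
  \qed
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
We proved both halves of the theorem of Krishna et al.\ by reading the
identity~\eqref{eq:demorgan} in two ways.
When the closed polytopes are the obstacles, it covers the safety set by open
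cells, in which every mode is available and a second visit gains nothing.
When the closed polytopes make up the safety set, they can be so thin that each
admits a single mode, and the system then follows the control graph of any
given two-counter machine.
Our reduction spends three variables on the drawing and two on the counters.
We do not claim that five is the least possible dimension.

\end{document}
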